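\documentclass[aps,pra,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\vn}{\vec n}
\newcommand{\vm}{\vec m}
\newcommand{\vM}{\vec M}
\newcommand{\vmu}{\vec\mu}

\begin{document}

\title{Estimation of isotropically distributed pure qubits:
a short proof that non-adaptive local measurements can reach
the collective fidelity to order $1/N$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A pure qubit state, drawn uniformly from the Bloch sphere or from
its equator, is to be estimated from $N$ copies. We give a short,
self-contained proof that suitable local von Neumann measurements,
with no classical communication, match the best collective average
fidelity to order $1/N$. On the sphere the copies are measured along
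independent isotropic axes, and the proof is a count of information.
All the outcomes together carry at most $\ln(N+1)$ nats, while each
one carries an amount that increases with the current error. The
smallest errors allowed by quantum mechanics already use up this
total, except for a constant, so the excess errors have a finite
sum. On the equator two fixed axes and a guess in closed form
suffice. Neither argument uses the Fisher information or the theory
of maximum likelihood.
\end{abstract}

\maketitle

\section{Introduction}\label{introduction}

A finite number of copies of an unknown quantum state determines it
only approximately, and the accuracy depends on how they are
measured. The most general measurement is \emph{collective}: it acts
on all the copies at once. The easiest is \emph{local} and uses no
classical communication: each copy is measured on its own, in a basis
that does not depend on the other outcomes. It is natural to ask how
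much accuracy the easy option loses.

We consider a pure qubit whose Bloch vector is uniformly distributed
on the equator (the 2D case) or on the whole sphere (the 3D case).
The best collective fidelities are known~\cite{holevo,mp,derka}. The
main result of Bagan, Monras and Mu\~noz-Tapia~\cite{bmm} is that, in
both cases, local measurements without classical communication
reproduce them to order $1/N$.

The 2D statement was obtained earlier by Bagan, Baig and
Mu\~noz-Tapia~\cite{bbm}, from a Gaussian approximation and a saddle
point expansion. The 3D statement goes back to
Hayashi~\cite{hayashi}, who treated random bases in any finite
dimension; see also Gill~\cite{gill}.
References~\cite{bmm,hayashi,gill} compute a Fisher information and
rely on asymptotic statistics for an estimator that attains the
Cram\'er--Rao bound. Most of the work lies in that second step. The
likelihood has zeros whose positions move with the state, the
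estimator must converge in mean square, and the limit must commute
with the average over states. The last requirement can fail, as
Appendix~\ref{example} shows. Our aim is a complete proof that does
without this theory.

Let us fix the notation. The state is
$\ket{\vn}\bra{\vn}=(1+\vn\cdot\vec\sigma)/2$, the normalized uniform
prior is $dn$, and $\rho_n=(\ket{\vn}\bra{\vn})^{\otimes N}$. A
measurement (POVM) is a family of positive operators $O(\chi)$ that
sum to the identity, and the outcome $\chi$ has probability
$p_n(\chi)=\tr[\rho_nO(\chi)]$. For continuous outcomes these are
densities and the sums are integrals. A guess is a unit vector
$\vM(\chi)$, and its average fidelity is
\begin{equation}\label{F}
 F=\E\frac{1+\vn\cdot\vM}{2}=1-\frac14\,\E|\vM-\vn|^2 ,
\end{equation}
where $\mathbb E$ averages over the state and the outcome. The
posterior density and its mean are
\begin{equation}\label{posterior}
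 P(\vn)=\frac{p_n(\chi)}{\int dn'\,p_{n'}(\chi)},\qquad
 \vmu=\int dn\,\vn\,P(\vn).
\end{equation}
Since $\E\vn\cdot\vM=\E\vmu\cdot\vM$, the optimal guess (OG) points
along $\vmu$, and it gives~\cite{bbm}
\begin{equation}\label{OG}
 F=\frac{1+\E|\vmu|}{2}.
\end{equation}

The result to be proved is the following.

\medskip
\noindent\textbf{Theorem.} \textit{Let the state be pure and the prior
uniform.}

\textit{(2D) Every measurement and guess satisfy
$1-F\ge1/[4(N+1)]$. Measuring $\lfloor N/2\rfloor$ copies along each
of the axes $x$ and $y$, and using the OG, gives}
\begin{equation}\label{main2}
 F=1-\frac1{4N}+o(1/N).
\end{equation}

\textit{(3D) Every measurement and guess satisfy $1-F\ge1/(N+2)$.
Measuring the copies along independent, uniformly random axes, and
using the OG, gives}
\begin{equation}\label{main3}
 F=1-\frac1N+o(1/N).
\end{equation}

These are the two schemes of Ref.~\cite{bmm}. For the random scheme
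we obtain something more: its distance from the collective bound is
summable over $N$.

The ingredients are not new. Mutual information was applied to pure
state inference by Jones~\cite{jones}. Adding up information gains to
control the errors of a Bayesian learner is standard in learning
theory~\cite{hks,ho}. The gain from a random basis is the subentropy
of Wootters and of Jozsa, Robb and Wootters~\cite{wootters,jrw},
which Ref.~\cite{datta} bounds from above in terms of the largest
eigenvalue of the state. What is new, to our knowledge, is the
observation that the subentropies at the collective bound add up to
all the available information, except for a constant, and that this
forces~\eqref{main3}. In 2D we use the classical arcsine
transformation of binomial frequencies~\cite{anscombe}. Every fact we
need from these sources is derived below.

Section~\ref{collective} proves the collective bounds.
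Section~\ref{local} describes the two local schemes, and
Sec.~\ref{asymptotic} proves \eqref{main2} and~\eqref{main3}.
Section~\ref{conclusions} contains the conclusions. The appendix is
not needed for the proof.

\section{Collective measurements}\label{collective}

The states $\rho_n$ are supported on the symmetric subspace, whose
projector we call $\Pi$. Given an axis, this subspace has the
orthonormal basis $\ket j$, $j=0,\dots,N$, where $j$ counts the spins
that point against the axis.

\subsection{2D states}

Take the $z$ axis and $\vn=(\cos\theta,\sin\theta)$. Then
\begin{equation}
 \ket{\vn}^{\otimes N}=\sum_j\sqrt{b_j}\,e^{ij\theta}\ket j,
 \qquad b_j=2^{-N}\binom Nj .
\end{equation}
Identifying $\vn$ with $e^{i\theta}$ and integrating over $\theta$,
we find
\begin{align}
 \E|\vmu|&=\sum_\chi\Bigl|\sum_{j=1}^N\sqrt{b_jb_{j-1}}\,
 O_{j,j-1}(\chi)\Bigr|\nonumber\\
 &\le\sum_{j=1}^N\sqrt{b_jb_{j-1}},\label{bound2}
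\end{align}
because $2|O_{j,j-1}|\le O_{jj}+O_{j-1,j-1}$ and
$\sum_\chi O_{jj}=1$. This is the bound of Ref.~\cite{derka}, derived
as in Ref.~\cite{bmm}. The POVM $O_{jl}(\phi)=e^{i(j-l)\phi}$, with
measure $d\phi/2\pi$, attains it.

To estimate the sum, put $w_j=2^{-N-1}\binom{N+1}{j}$ and
$z_j=2j/(N+1)-1$ for $0\le j\le N+1$. Then $b_j=w_j(1-z_j)$ and
$b_{j-1}=w_j(1+z_j)$, and the binomial variance is
$\sum_jw_jz_j^2=1/(N+1)$. Hence
\begin{equation}
 \E|\vmu|\le\sum_jw_j\sqrt{1-z_j^2}\le1-\frac1{2(N+1)},
\end{equation}
and \eqref{OG} gives
\begin{equation}\label{col2}
 1-F\ge\frac1{4(N+1)}.
\end{equation}

\subsection{3D states}

Take any unit vector $\vec a$ as the axis. The variable
$q=(1+\vn\cdot\vec a)/2$ is uniform on $[0,1]$. Averaging $\rho_n$
over the azimuth about $\vec a$ leaves a diagonal matrix with entries
$\binom Njq^{N-j}(1-q)^j$. The beta integral then gives
\begin{align}
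 \int dn\,\rho_n&=\frac{\Pi}{N+1},\\
 \int dn\,q\,\rho_n&=\frac1{N+1}\sum_{j=0}^N
 \frac{N+1-j}{N+2}\ket j\bra j .
\end{align}
As $\rho_n\le\Pi$, we have the operator inequalities
\begin{align}
 \rho_n&\le(N+1)\int dn'\,\rho_{n'},\\
 \int dn\,q\,\rho_n&\le\frac{N+1}{N+2}\int dn\,\rho_n .
\end{align}
Take the trace of each with $O(\chi)$, and choose $\vec a$ along
$\vmu$. For every measurement and \emph{every outcome} that can
occur, the result is
\begin{equation}\label{key}
 P(\vn)\le N+1,\qquad |\vmu|\le r_N\equiv\frac N{N+2}.
\end{equation}
The second inequality and \eqref{OG} give the bound of Massar and
Popescu~\cite{mp},
\begin{equation}\label{col3}
 F\le\frac{N+1}{N+2}.
\end{equation}
The POVM $O(\vM)=(N+1)\rho_M$ attains it, since its fidelity is
$(N+1)\int_0^1q^{N+1}dq$. The two inequalities~\eqref{key} will also
yield the \emph{lower} bound on the fidelity of the random scheme.

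\section{Local measurements}\label{local}

A von Neumann measurement of one copy along a unit vector $\vec e$
returns $\xi=\pm1$ with probability $(1+\xi\,\vn\cdot\vec e)/2$.

\subsection{Tomography}

In 2D we measure $K=\lfloor N/2\rfloor$ copies along $x$ and $K$
along $y$. Let $X$ and $Y$ be the mean outcomes. Their signs select a
quadrant, and each of $|X|$ and $|Y|$ suggests an angle inside it. We
average the two angles:
\begin{align}
 \psi&=\tfrac12\bigl(\arccos|X|+\arcsin|Y|\bigr),\nonumber\\
 \vM&=(\sgn X\,\cos\psi,\ \sgn Y\,\sin\psi).\label{guess}
\end{align}
A mean that vanishes may be given either sign; the estimates below
hold for both choices.

\subsection{Random scheme}

In 3D we measure the $k$th copy along an independent uniform axis
$\vec e_k$. The likelihood depends on the axis and the outcome only
through $\vm_k=\xi_k\vec e_k$. Given $\vn$, these vectors are
independent, with density $1+\vn\cdot\vm$ relative to the uniform
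measure.

Let $P_k$, $\vmu_k$ and $F_k$ be the posterior, its mean and the OG
fidelity after $k$ copies. Given only the first $k$ outcomes,
$\vm_{k+1}$ has density $1+\vmu_k\cdot\vm$. Bayes' rule therefore
reads
\begin{equation}\label{bayes}
 P_{k+1}(\vn)=P_k(\vn)\,
 \frac{1+\vn\cdot\vm_{k+1}}{1+\vmu_k\cdot\vm_{k+1}},
 \qquad P_0=1.
\end{equation}
The first $k$ measurements form the POVM
$\bigotimes_{j\le k}(1+\vm_j\cdot\vec\sigma)$, so \eqref{key} applies
with $N=k$. Also, $F_k$ is nondecreasing, because a guess is free to
ignore the last outcome.

\section{Local schemes in the asymptotic limit}\label{asymptotic}

\subsection{2D states}

The OG is at least as good as the guess~\eqref{guess}, and it obeys
\eqref{col2}. It is thus enough to prove \eqref{main2} for the
guess~\eqref{guess}.

Fix a state off the two axes, and let $\mathbb E_\theta$ denote the
average over outcomes. By reflection we may take $0<\theta<\pi/2$.
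With $c=\cos\theta$ and $s=\sin\theta$, the variables
\begin{equation}
 u=\frac{X-c}{s},\qquad v=\frac{Y-s}{c}
\end{equation}
are independent, with mean $0$ and variance $1/K$.

We first find the limit at fixed $\theta$. Near $(X,Y)=(c,s)$ both
signs in \eqref{guess} are positive and
$\psi-\theta=(v-u)/2+O(u^2+v^2)$. Therefore
\begin{equation}\label{taylor}
 \Bigl||\vM-\vn|^2-\tfrac14(v-u)^2\Bigr|
 \le C_\theta\bigl(|u|^3+|v|^3\bigr).
\end{equation}
The left side is bounded on $[-1,1]^2$, so \eqref{taylor} holds on
the whole square once $C_\theta$ is large enough. Each of $u,v$ is a
mean of $K$ independent, bounded, centered variables. Its fourth
moment is then $O(K^{-2})$, and its third absolute moment is
$O(K^{-3/2})$. It follows that
\begin{equation}\label{pointwise}
 K\,\mathbb E_\theta|\vM-\vn|^2\longrightarrow\tfrac12 .
\end{equation}

To average \eqref{pointwise} we need a bound that is uniform in
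$\theta$. For $0\le\alpha\le\pi/2$,
\begin{equation}
 |\cos\alpha-c|
 =2\sin\frac{\alpha+\theta}2\,\sin\frac{|\alpha-\theta|}2
 \ge\frac s\pi\,|\alpha-\theta|,
\end{equation}
since the first sine is at least $\sin(\theta/2)\ge s/2$ and the
second is at least $|\alpha-\theta|/\pi$. Thus $\arccos|X|$ is within
$\pi|u|$ of $\theta$. Exchanging the axes, $\arcsin|Y|$ is within
$\pi|v|$ of $\theta$. Now $\vM$ is within $|\psi-\theta|$ of the
vector $(c\sgn X,\,s\sgn Y)$. A wrong sign of $X$ displaces this
vector by $2c$, and it occurs only if $c\le|X-c|\le|u|$. Likewise a
wrong sign of $Y$ costs at most $2|v|$. Altogether
\begin{equation}\label{uniform}
 |\vM-\vn|\le\Bigl(\frac\pi2+2\Bigr)(|u|+|v|),
\end{equation}
so $K\,\mathbb E_\theta|\vM-\vn|^2\le64$. By dominated convergence,
\eqref{F} and \eqref{pointwise} give $K(1-F)\to1/8$. This
is~\eqref{main2}.

\subsection{3D states}

Let
\begin{equation}
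 \gamma_k=\frac{k+1}{k+2}-F_k=\frac{r_k-\E|\vmu_k|}{2}\ge0
\end{equation}
be the distance from the collective bound. We must show that
$N\gamma_N\to0$.

For a vector $\vec r$ of length $r\le1$, define
\begin{align}
 g(r)&=\int dm\,(1+\vec r\cdot\vm)\ln(1+\vec r\cdot\vm)\nonumber\\
 &=\frac12\int_{-1}^1dz\,(1+rz)\ln(1+rz).\label{g}
\end{align}
Take the logarithm of \eqref{bayes} at the true state and average it.
Conditioning on $\vn$, the numerator contributes $g(1)$. Conditioning
on the first $k$ outcomes, the denominator contributes
$\E g(|\vmu_k|)$. Both logarithms are integrable, as $t\ln t$ is
bounded on $[0,2]$. Summing over $k$ and using the first inequality
in~\eqref{key}, we obtain
\begin{equation}\label{budget}
 \sum_{k=0}^{N-1}\bigl[g(1)-\E g(|\vmu_k|)\bigr]
 =\E\ln P_N(\vn)\le\ln(N+1).
\end{equation}
This is the chain rule for the mutual information between the state
and the outcomes.

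We now bound each term from below. Integrating \eqref{g} directly, or
expanding the integrand in powers of $rz$, gives respectively
\begin{align}
 g(r)&=\ln(1+r)+\frac{(1-r)^2}{4r}\ln\frac{1+r}{1-r}-\frac12,
 \label{closed}\\
 g(r)&=\sum_{j\ge1}\frac{r^{2j}}{(2j-1)\,2j\,(2j+1)},\label{series}
\end{align}
with $g(0)=0$ and $g(1)=\ln2-1/2$. At $r_k=k/(k+2)$,
Eq.~\eqref{closed} becomes
\begin{equation}\label{ideal}
 g(1)-g(r_k)=\ln\frac{k+2}{k+1}-a_k,\quad
 a_k=\frac{\ln(k+1)}{k(k+2)},
\end{equation}
where $a_0=1/2$. The second inequality in \eqref{key} says that
$|\vmu_k|\le r_k$, and all the coefficients in \eqref{series} are
positive. Keeping only the first one,
\begin{equation}\label{excess}
 g(r_k)-g(|\vmu_k|)\ge\frac{r_k^2-|\vmu_k|^2}{6}
 \ge\frac{r_k-|\vmu_k|}{18}.
\end{equation}
Here we used $r_k\ge1/3$ for $k\ge1$; for $k=0$ all three expressions
vanish.

By \eqref{ideal} and \eqref{excess}, the $k$th term of \eqref{budget}
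is at least $\ln[(k+2)/(k+1)]-a_k+\gamma_k/9$. The logarithms add up
to exactly $\ln(N+1)$, which cancels the right side
of~\eqref{budget}. Letting $N\to\infty$, we are left with
\begin{equation}\label{sum}
 \sum_{k\ge0}\gamma_k\le9\sum_{k\ge0}a_k<\infty .
\end{equation}

It remains to pass from the sum to a single term. Fix $0<\delta<1/2$
and let $L=\lfloor\delta N\rfloor$, with $N$ so large that $L\ge1$.
For $N-L\le k<N$, the inequality $F_k\le F_N$ gives
\begin{equation}
 \gamma_N\le\gamma_k+\frac1{k+2}-\frac1{N+2}
 \le\gamma_k+\frac{2\delta}N .
\end{equation}
Averaging over these $L$ values of $k$,
\begin{equation}
 N\gamma_N\le\frac NL\sum_{k\ge N/2}\gamma_k+2\delta .
\end{equation}
The first term tends to zero by~\eqref{sum}, and $\delta$ is
arbitrary. Hence $N\gamma_N\to0$. This is~\eqref{main3}, and the
theorem is proved.

\section{Conclusions}\label{conclusions}

For a pure qubit with a uniform prior, we have proved by elementary
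means that two-axis tomography on the equator, and isotropic random
measurements on the sphere, reach the collective fidelity to order
$1/N$.

On the equator the proof consists of an explicit guess and one Taylor
expansion. On the sphere no estimator has to be constructed and no
likelihood has to be expanded. A measurement along a random axis
yields more information the worse the current guess is. A scheme that
stayed a fixed factor above the collective error would therefore
extract more than the symmetric subspace can hold.
Equation~\eqref{sum} is the quantitative form of this remark. Since
$F_N$ is an average over lists of axes, there is also, for each $N$,
a deterministic list that does at least as well.

Reference~\cite{bmm} has further results that lie outside the theorem
and that we have not rederived, namely the coefficient $13/12$ for
three-axis tomography and the analysis of adaptive schemes.

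\appendix
\section{}\label{example}

Off the measurement axes, every equatorial von Neumann measurement
has unit Fisher information in 2D. This suggests, as remarked in
Ref.~\cite{bmm}, that \eqref{main2} holds for any such scheme with
$F\to1$. For the average fidelity that extension is false, so a
uniform estimate such as \eqref{uniform} cannot be omitted.

Measure $L=\lfloor\sqrt N\rfloor$ copies along $y$ and the rest along
$x$. By the law of large numbers, $F\to1$. Let $\vn_\pm$ be the
states with angles $\pm\theta$, and $p_\pm$ their outcome
distributions. Only the $y$ outcomes distinguish them, and
$\sum_\chi\sqrt{p_+p_-}=|\cos\theta|^L$. The Schwarz inequality gives
\begin{equation}
 \cos^{2L}\theta\le2\sum_\chi\min(p_+,p_-).
\end{equation}
Every guess satisfies
$|\vM-\vn_+|^2+|\vM-\vn_-|^2\ge2\sin^2\theta$. Pairing $\theta$ with
$-\theta$ in \eqref{F}, we get
\begin{equation}
 1-F\ge\frac18\int_0^{2\pi}\frac{d\theta}{2\pi}\,
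 \sin^2\theta\,\cos^{2L}\theta .
\end{equation}
For $L\ge2$ and $0\le\theta\le L^{-1/2}$ we have
$\cos^{2L}\theta\ge(1-1/L)^L\ge1/4$. This range alone contributes at
least a positive constant times $L^{-3/2}\ge N^{-3/4}$. Hence
$N(1-F)\to\infty$, even with the OG.

\begin{thebibliography}{99}

\bibitem{holevo} A.~S.~Holevo, \emph{Probabilistic and Statistical
Aspects of Quantum Theory} (North-Holland, Amsterdam, 1982).

\bibitem{mp} S.~Massar and S.~Popescu, Phys. Rev. Lett. \textbf{74},
1259 (1995).

\bibitem{derka} R.~Derka, V.~Bu\v zek and A.~K.~Ekert, Phys. Rev.
Lett. \textbf{80}, 1571 (1998).

\bibitem{bmm} E.~Bagan, A.~Monras and R.~Mu\~noz-Tapia,
arXiv:quant-ph/0412027; Phys. Rev. A \textbf{71}, 062318 (2005).

\bibitem{bbm} E.~Bagan, M.~Baig and R.~Mu\~noz-Tapia, Phys. Rev.
Lett. \textbf{89}, 277904 (2002).

\bibitem{hayashi} M.~Hayashi, J. Phys. A \textbf{31}, 4633 (1998);
arXiv:quant-ph/9704041.

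\bibitem{gill} R.~D.~Gill, in \emph{Quantum Stochastics and
Information}, edited by V.~P.~Belavkin and M.~Gu\c t\u a (World
Scientific, 2008), p.~239; arXiv:math/0512443.

\bibitem{jones} K.~R.~W.~Jones, Ann. Phys. (N.Y.) \textbf{207}, 140
(1991); Phys. Rev. A \textbf{50}, 3682 (1994).

\bibitem{hks} D.~Haussler, M.~Kearns and R.~E.~Schapire, Mach. Learn.
\textbf{14}, 83 (1994).

\bibitem{ho} D.~Haussler and M.~Opper, Ann. Statist. \textbf{25},
2451 (1997).

\bibitem{wootters} W.~K.~Wootters, Found. Phys. \textbf{20}, 1365
(1990).

\bibitem{jrw} R.~Jozsa, D.~Robb and W.~K.~Wootters, Phys. Rev. A
\textbf{49}, 668 (1994).

\bibitem{datta} N.~Datta, T.~Dorlas, R.~Jozsa and F.~Benatti,
\emph{Properties of subentropy}, arXiv:1310.1312.

\bibitem{anscombe} F.~J.~Anscombe, Biometrika \textbf{35}, 246
(1948).

\end{thebibliography}

\end{document}
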